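# How Many Imperfect Cues Does Belief Propagation Need at Bounded Degree?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a community occupying a fraction $\kappa$ of a sparse random graph, and a list of cues whose length is $\alpha$ times the community size and whose precision is $\beta$. When the degree tends to infinity, Belief Propagation (BP) is known to succeed once $\alpha\beta^2$ is a large multiple of $\kappa\log(1/\kappa)$. We show that this rule fails when the average degrees are held fixed, and we find the rule that replaces it. Below the cue-free threshold $\lambda=1/e$ there is a sharp transition at $\alpha\beta^{1+u}\asymp\kappa^u/\log^2(1/\kappa)$, where $u\in(0,1)$ depends on the degrees. We identify the leading constant, which for fixed $\beta$ involves the first zero of the Bessel function $J_0$. Below the transition every local algorithm finds a vanishing fraction of the community. Above it BP is asymptotically optimal among all estimators.**

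***Index Terms*— Hidden community, side-information, Belief Propagation, Derrida–Retaux recursion**

## I. Introduction and Related Literature

A basic model of an anomalous group in a network has $n$ nodes, of which about $K=\kappa n$ form a community. Two members are linked with probability $a/n$, and any other pair with probability $b/n$. For small $\kappa$ the signal-to-noise ratio is $\lambda=\kappa^2(a-b)^2/b$. Montanari [3] and Hajek, Wu and Xu [4] showed that, at large degree, BP finds the community if $\lambda>1/e$ and local algorithms fail if $\lambda<1/e$. Sohn and Wein [5] proved a matching bound for low-degree polynomials.

Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan [1], [2] give BP about $\alpha K$ cues, each of which is a member with probability $\beta$. They bound its error by a multiple of $\kappa^{-1/2}\exp(-\lambda\alpha\beta^2/(8\kappa))$. This suggests that a list is worth $\alpha\beta^2$, and that a worth slightly above $\kappa$ suffices. The threshold of Saad and Nosratinia [6] for side-information with bounded likelihood ratios is also quadratic, since it depends on a $\chi^2$-divergence.

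These results need diverging degrees. In [1] the limit $b\to\infty$ is taken before $\kappa\to0$, and in [6] the ratio $a/b$ is bounded. At bounded degree, Kanade, Mossel and Schramm [7] showed that a small fraction of exact labels helps when there are many communities. Zhang, Moore and Zdeborová [8] predicted discontinuous transitions in that fraction by the cavity method. We know of no result that locates the critical number of cues for a small community at bounded degree, even when the cues are exact.

**Our Contributions:** We keep $b$ and the internal degree $d=\kappa(a-b)>1$ fixed, with $\lambda<1/e$. For fixed $\beta$ we prove that, as $\kappa\to0$, BP passes from complete failure to optimal performance at

$$\alpha\,\beta^{1+u}\,v(\beta)\;\sim\; j_0J_1(j_0)\,A^2\,\frac{\kappa^{u}}{\log^2(1/\kappa)},\qquad j_0J_1(j_0)=1.248\ldots \tag{1}$$

The exponent $u\in(0,1)$, the constant $A$ and the bounded factor $v$ are defined from the cue-free messages. We also obtain the sharp threshold when $\beta$ is a power of $\kappa$. In particular, $\alpha\beta^2/\kappa$ can be polynomially large while all local algorithms fail.

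The mechanism is as follows. The log-belief created by a cue decays linearly along paths in the community, while the number of paths grows exponentially. The exponent $u$ balances these two effects. Where two such paths meet their log-beliefs add, which produces the logarithm and the constant.

The resulting equation $g'+\frac12g*g=0$ is the stationary form of the scaling equation of Derrida and Retaux [9], [10]. The idea that positivity rules out its fixed points also comes from that model. We derive the equation rigorously for BP, with a source term for the cues and a cutoff where beliefs saturate. We also use the standard ordering of density evolution by degradation [11] and the random series of Kesten [12].

**Notation:** We write $P\preceq P'$ if $\int\phi\,dP\le\int\phi\,dP'$ for all convex $\phi$, and $\Rightarrow$ for weak convergence. The Bessel functions are $J_0,J_1$, with first positive zeros $j_0<j_1$. Positive constants $c,C$ do not depend on $\kappa$.

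Sections II and III describe the model and the algorithm. Section IV gives the main result, Section V proves the two propositions behind it, and Section VI gives examples.

## II. System Model

The labels $\sigma_i$ are independent Bernoulli$(\kappa)$ variables, as in [3], and $S=\{i:\sigma_i=1\}$. The fixed-size community of [1] has the same local limit. Given the labels, edges are independent, with probability $a/n$ inside $S$ and $b/n$ otherwise.

Given the labels, the cue indicators $c_i$ are independent of each other and of the graph. Their law $r_\sigma(c)=\mathbb P(c_i=c\mid\sigma_i=\sigma)$ is that of [1]:

$$r_1(1)=\alpha\beta,\qquad r_0(1)=\kappa\alpha(1-\beta)/(1-\kappa).$$

Throughout, $b$ and $d$ are fixed, $a=b+d/\kappa$, and

$$d>1,\qquad \lambda=d^2/b<1/e,\qquad \gamma=d/b,\qquad L=\log(1/\kappa),\qquad\theta=\alpha\beta .$$

The condition $d>1$ says that the community has a giant component. We let $n\to\infty$ and then $\kappa\to0$. The cue parameters may depend on $\kappa$, subject to

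$$\theta\to0,\qquad \log(\beta/\kappa)/L\to\rho\in(0,1].$$

A fixed precision $\beta\in(0,1]$ corresponds to $\rho=1$.

The *recall* of an estimator $\widehat S$ is $\mathbb E|\widehat S\cap S|/K$. If $|\widehat S|=K$, the error $\mathbb E|\widehat S\Delta S|/K$ used in [1] is asymptotically $2(1-\text{recall})$. An algorithm is *local* if its decision at a node is a possibly randomised function of the $t$-hop neighbourhood and its cues, with $t$ arbitrary but independent of $n$.

## III. Belief Propagation Algorithm

We write the algorithm of [1] in terms of $M$, the posterior membership probability divided by $\kappa$. A node with cue indicator $c$ and incoming messages $M_1,\dots,M_N$ computes

$$X=e^{-d}\prod_{j=1}^N(1+\gamma M_j),\qquad M=\frac{r_1(c)X}{(1-\kappa)r_0(c)+\kappa r_1(c)X}. \tag{2}$$

**Algorithm 1** (BP with imperfect cues [1])

1. Set every message to 1.
2. For $t-1$ rounds, update each message $i\to j$ by (2), using the neighbours of $i$ other than $j$.
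3. Apply (2) at each node with all its neighbours. Output the $\lfloor K\rfloor$ nodes with the largest $M$, breaking ties at random.

Let $\mathcal R_{\rm BP}$ be its recall as $n\to\infty$ and then $t\to\infty$. Let $\mathcal R_{\rm opt}$ be the upper limit in $n$ of the best recall of any estimator with $\mathbb E|\widehat S|\le K$.

For fixed $t$, the empirical law of the labelled $t$-hop neighbourhoods converges in probability to that of a Galton–Watson tree [13]. Every node of the tree has Poi$(b)$ *background* children with Bernoulli$(\kappa)$ labels. A member also has Poi$(d)$ *extra* children, all members.

The law $P$ of a message lives on $[0,1/\kappa]$ and has mean 1. Its law given membership is $P^\sharp(dm)=mP(dm)$. We write $\mathbb E_P$ for expectation when $M,M_1,M_2,\dots$ are independent with law $P$, $N\sim{\rm Poi}(b)$, and $X$ is as in (2). This is the law of $X$ at a non-member. At a member it is biased by the factor $X$. The Poisson formula gives

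$$\log\mathbb E_PX^{r}=b\,\mathbb E_P\big[(1+\gamma M)^r-1-r\gamma M\big]. \tag{3}$$

Let $TP$ be the law of the outgoing message, and let $T_0$ be the same map without cues. Put

$$\mathcal R(P)=\max_{0\le\chi\le1,\ \mathbb E\chi\le\kappa}\mathbb E_P[M\chi]=\min_{m\ge0}\big\{\kappa m+\mathbb E_P(M-m)_+\big\}. \tag{4}$$

**Lemma 1.** *The map $T$ is weakly continuous and preserves $\preceq$, and $TP$ increases with $\alpha$. There are least and greatest fixed points $P^-$ and $P^+$, and*

$$\mathcal R(P^-)=\mathcal R_{\rm BP}\le\mathcal R_{\rm opt}\le\mathcal R(P^+).$$

*The law of $M$ given any finite neighbourhood in the tree is $\preceq P^-$.*

*Proof.* The argument is standard; compare [11], [14]. Let $D_c$ be the denominator in (2). Then $\int\phi\,d(TP)=\mathbb E_P\sum_cD_c\,\phi(r_1(c)X/D_c)$, which is continuous in $P$. For convex $\phi$ the integrand is convex in $X$, hence in each $M_j$. This proves monotonicity. Deleting cues at random lowers $\alpha$ and keeps $\beta$, so Jensen's inequality gives monotonicity in $\alpha$.

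The iterates $T^t\delta_1$ increase to $P^-$. They are the laws of the BP beliefs, which are exact posteriors on the tree. Local convergence then gives the assertions about $P^-$.

The iterates from $(1-\kappa)\delta_0+\kappa\delta_{1/\kappa}$ decrease to $P^+$. Reveal all labels at distance at least $t$ from a node. With high probability its ball is a tree, and the non-edges multiply the weight of each unrevealed member by $e^{-d}+o(1)$. So the law of the node's posterior ratio tends to the $t$-th of these iterates, and (4) bounds $\mathcal R_{\rm opt}$. □

## IV. Asymptotic Error Analysis

We begin without cues. Let $P_\kappa$ be the least fixed point of $T_0$. Let $P_0$ be the limit of the iterates, from $\delta_1$, of the map that sends $P$ to the law of $X$ under $\mathbb E_P$. This map is (2) at $\kappa=0$. Define

$$w(s)=d\gamma^s\,\mathbb E_{P_0}X^{1+s},\qquad w_\kappa(s)=d\gamma^s(1-\kappa)^{-s}\,\mathbb E_{P_\kappa}X^{1+s}.$$

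**Lemma 2.** *The law $P_0$ exists, $w(1)<1$, and $P_\kappa\Rightarrow P_0$. For some $\epsilon>0$, $w_\kappa=w+O(\kappa^\epsilon)$ uniformly on $[0,1]$.*

*Proof.* Let $r=2+\epsilon$. Taylor's formula gives $(1+x)^r-1-rx\le c_\epsilon(x^r+\epsilon)$ for $x\ge0$, where $c_\epsilon=2^{\epsilon-1}r(r-1)$. By (3),

$$\log\mathbb E_PX^r\le c_\epsilon(\lambda\,\mathbb E_PM^r+b\epsilon).$$

Since $\lambda e<1$, the bound $\mathbb EM^r\le e$ is preserved for small $\epsilon$. The iterates increase in $\preceq$, so they converge to a fixed point $P_0$ obeying this bound. Its second moment satisfies $q_0=e^{\lambda q_0}\le e$. Hence $w(1)=\lambda q_0<1$.

For $0<m<1/\kappa$ and $m'=(1-\kappa)m/(1-\kappa m)$,

$$\mathbb E_{T_0P}(M-m)_\pm=(1-\kappa m)\,\mathbb E_P(X-m')_\pm .$$

Use the positive part for $m\ge1$ and the negative part for $m<1$. This shows that $T_0P$ is dominated by the law of $X$, so $P_\kappa\preceq P_0$.

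Since $(1-\kappa+\kappa X)^{-1}\ge1-(\kappa X)^\epsilon$, the second moment of $P_\kappa$ satisfies $q_\kappa\ge e^{\lambda q_\kappa}-e\kappa^\epsilon$. Therefore $(1-\lambda q_0)(q_0-q_\kappa)\le e\kappa^\epsilon$. By the convex order, $\int\phi\,d(P_0-P_\kappa)=O(\kappa^\epsilon\|\phi''\|_\infty)$. Together with (3), this proves the remaining claims. □

The function $w$ is convex and $w(0)=d>1>w(1)$. So we may define $u\in(0,1)$ and $A>0$ by

$$w(u)=1,\qquad A=-w'(u).$$

Let $\widetilde X,\widetilde X_1,\widetilde X_2,\dots$ be independent with law $d\gamma^ux^{1+u}P_0(dx)$, and set

$$Y=\sum_{k\ge1}\gamma^{k-1}\widetilde X_1\cdots\widetilde X_k,\qquad v(\beta)=\mathbb E\big[(1-\beta+\beta Y)^{-u}\big].$$

The series converges because $\mathbb E\log(\gamma\widetilde X)=-A$. We have $Y\overset{D}=\widetilde X(1+\gamma Y)$ and $Y\ge e^{-d}$. The function $v$ is continuous and positive on $[0,1]$, with $v(0)=1$. The *strength* of the cues is

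$$\Gamma=\frac{\alpha\beta^{1+u}v(\beta)}{A^2}\cdot\frac{L^2}{\kappa^u}. \tag{5}$$

Let $\Gamma_*(\rho)$ be the supremum of the numbers $G\geq 0$ for which

$$g(x)=G\,\mathbf 1\{x<\rho\}+\mathcal Ng(x),\qquad \mathcal Ng(x)=\frac12\int_x^1(g*g)(y)\,dy, \tag{6}$$

has a bounded nonnegative solution on $[0,1)$.

**Lemma 3.** *$\Gamma_*(1)=j_0J_1(j_0)$, and $\Gamma_*(1)\le\Gamma_*(\rho)\le\Gamma_*(1)/\rho^2$.*

*Proof.* On $[0,\rho)$ a solution satisfies $g'=-\frac12g*g$. By Gronwall's inequality it is determined there by $g(0)=k^2/2$. The classical transform

$$\int_0^\infty e^{-zx}\,\frac{kJ_1(kx)}x\,dx=\sqrt{z^2+k^2}-z \tag{7}$$

shows that $g(x)=kJ_1(kx)/x$ on that interval. This is nonnegative exactly when $k\rho\le j_1$.

For $\rho=1$ the remaining condition is $G=kJ_1(k)$. Since $(kJ_1)'=kJ_0$, the maximum is at $k=j_0$. For general $\rho$ we have $G\le g(\rho-)\le\Gamma_*(1)/\rho^2$. A solution for $\rho=1$ is a supersolution for every $\rho$, so monotone iteration gives the lower bound. □

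The next two propositions describe the messages on the two sides of $\Gamma_*(\rho)$. Let $\zeta$ be the positive root of $\zeta=1-e^{-d\zeta}$, and put $\zeta_2=\mathbb P({\rm Poi}(d\zeta)\ge2)$.

**Proposition 1.** *If $\limsup\Gamma<\Gamma_*(\rho)$, then $\mathbb E_{P^-}M^{1+u}$ stays bounded as $\kappa\to0$.*

**Proposition 2.** *If $\liminf\Gamma>\Gamma_*(\rho)$, then under both $(P^-)^\sharp$ and $(P^+)^\sharp$ the posterior $\kappa M$ converges in law to the same variable $\Pi$. Its law depends only on $b$ and $d$, with $\mathbb P(\Pi>0)=\zeta$ and $\mathbb P(\Pi=1)=\zeta_2$.*

**Theorem 1.** *Under the assumptions of Section II, the following hold as $\kappa\to0$.*

*(i) If $\limsup\Gamma<\Gamma_*(\rho)$, then $\mathcal R_{\rm BP}\to0$. Moreover, for small $\kappa$, every local algorithm with $\mathbb E|\widehat S|\le\delta n$ has limiting recall at most $C\delta^{u/(1+u)}$.*

*(ii) If $\liminf\Gamma>\Gamma_*(\rho)$, then $\mathcal R_{\rm BP}$ and $\mathcal R_{\rm opt}$ both converge to*

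$$\mathcal R_*=\inf_{0<z\le1}\big\{z+\mathbb E(1-z/\Pi)_+\big\}\in[\zeta_2,\zeta].$$

*Proof.* For (i), Hölder's inequality gives $\mathbb E[M\chi]\le(\mathbb EM^{1+u})^{1/(1+u)}(\mathbb E\chi)^{u/(1+u)}$. Apply Lemma 1 and Proposition 1.

For (ii), rewrite (4) as $\inf_{0<z\le1}\{z+\int(1-z/(\kappa m))_+P^\sharp(dm)\}$. Restricting to $z\ge\epsilon$ changes this by at most $\epsilon$. On $[\epsilon,1]$ the integrals converge uniformly by Proposition 2. So $\mathcal R(P^\pm)\to\mathcal R_*$, and Lemma 1 applies. □

For fixed $\beta$, Theorem 1 and Lemma 3 give (1).

## V. Proofs of the Propositions

In Sections V-A to V-D we assume $\Gamma\to\Gamma_\infty\in(0,\infty)$. Then $\theta\asymp(\kappa/\beta)^uL^{-2}$ is polynomially small in $\kappa$.

### A. An exact balance equation

We study laws $P\succeq P_\kappa$ such that

$$TP-P_\kappa=(1+\eta)(P-P_\kappa)\quad\text{for some }\eta\ge0. \tag{8}$$

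The case $\eta=0$ is that of fixed points. The excess of $P$ over $P_\kappa$ is described by

$$\omega(y)=b\int(1+\gamma m-y)_+\,(P-P_\kappa)(dm).$$

This function is Lipschitz, takes values in $[0,d]$, and vanishes outside $[1,1/\kappa]$ for small $\kappa$. Taylor's formula gives

$$b\int\phi(1+\gamma m)\,(P-P_\kappa)(dm)=\int\phi''\omega. \tag{9}$$

Put $W(s)=s(1+s)\int y^{s-1}\omega(y)\,dy$ and $P^\tau=P_\kappa+\tau(P-P_\kappa)$ for $0\le\tau\le1$. By (3) and (9),

$$\mathbb E_{P^\tau}X^{1+s}=e^{\tau W(s)}\,\mathbb E_{P_\kappa}X^{1+s}. \tag{10}$$

Pure powers are poor test functions because beliefs saturate at $1/\kappa$, so we correct them. Let $s\in[u-\epsilon_0,u]$, with $\epsilon_0$ small and fixed. Let $X_s$ have the law of $X$ under $\mathbb E_{P_\kappa}$, biased by $X^{1+s}$. Let $Y_s$ be the series solution of

$$Y_s\overset D=X_s(1+\gamma Y_s)/(1-\kappa),$$

with independent factors on the right. For $r=(1-u)/2$, the $r$-th moment of $\gamma X_s/(1-\kappa)$ is $w_\kappa(s+r)/w_\kappa(s)$, which stays below $1-c$. So the series converges uniformly in probability, the $Y_s$ are tight, and $Y_s\Rightarrow Y$ as $(s,\kappa)\to(u,0)$.

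Define

$$V(y)=\mathbb E\big[y^{1+s}(1+\kappa Y_sy)^{-s}\big],\qquad \Phi(x)=d\gamma^s\,\mathbb E\big[x^{1+s}(1-\kappa+\kappa(1+\gamma Y_s)x)^{-s}\big],$$

and $\Psi_\tau(y)=\mathbb E_{P^\tau}\Phi(Xy)$. Substitution in (2) and the equation for $Y_s$ give

$$b\int V(\gamma m)\,(T_0P^\tau)(dm)=\Psi_\tau(1),\qquad \Psi_0=w_\kappa(s)V. \tag{11}$$

With $\mathcal D\phi(y)=y^2\phi''(y)$, set

$$H(s)=\int V''\omega,\qquad F(s)=\int_1^\infty\big[V''(y-1)-V''(y)\big]\omega(y)\,dy,$$

$$Q(s)=\int_0^1(1-\tau)\iint(\mathcal D^2\Psi_\tau)(yy')\,\frac{\omega(y)\omega(y')}{(yy')^2}\,dy\,dy'\,d\tau,$$

$$\Sigma(s)=b\int V(\gamma m)\,(TP-T_0P)(dm).$$

**Lemma 4.** *Under (8),*

$$(1+\eta)F=(w_\kappa-1-\eta)H+Q+\Sigma. \tag{12}$$

*Here $F,\Sigma\ge0$, $cW\le H\le W$ and $|Q|\le Ce^WW^2$. In addition:*

*(a) If $P\Rightarrow P_0$, then $F(u)\to0$. If $\ell\to\infty$, $\ell\le L$ and $F(u)=O(\ell^{-2})$, then $F(s)\le C\ell^{-2+C_0(u-s)}$ for a constant $C_0$, and $F(u-z/\ell)=F(u)+o(\ell^{-2})$ for fixed $z\ge0$.*

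*(b) If $P\Rightarrow P_0$, $s\to u$ and $W(s)\to0$, then, uniformly in $y$ and $\tau$,*

$$V''(y)=u(1+u)\,y^{s-1}\big(h_1(\kappa y)+o(1)\big),$$

$$\mathcal D^2\Psi_\tau(y)=u^2(1+u)^2\,y^{1+s}\big(h_2(\kappa y)+o(1)\big),$$

$$\Sigma(s)=\theta(\beta/\kappa)^s\big(v(\beta)+o(1)\big).$$

*The functions $h_1,h_2$ depend only on $b,d$. They are continuous on $[0,\infty]$, equal 1 at $0$ and vanish at $\infty$. Also $h_1>0$ on $[0,\infty)$.*

*Proof.* Differentiate in the intensity $bP^\tau$ of the Poisson process of incoming messages, and use (9):

$$\partial_\tau\Psi_\tau(y)=b\int\Psi_\tau\big(y(1+\gamma m)\big)(P-P_\kappa)(dm)=\int(\mathcal D\Psi_\tau)(yy')\frac{\omega(y')}{y'^2}\,dy'.$$

This is legitimate because messages are bounded, so $X$ has all moments. The operator $\mathcal D$ commutes with dilations. Taylor's formula in $\tau$ and (11) therefore give $\Psi_1(1)-\Psi_0(1)=w_\kappa H+Q$.

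Now integrate $bV(\gamma m)$ against (8). The left side gives $w_\kappa H+Q+\Sigma$. By (9) the right side gives $(1+\eta)(F+H)$. This is (12).

For $\phi(y)=y^{1+s}(1+ty)^{-s}$ and $\xi=ty/(1+ty)$, differentiation gives

$$\phi''=s(1+s)\,y^{s-1}(1+ty)^{-s-2},\qquad -y\phi'''=\big[1-s+(2+s)\xi\big]\phi'',$$

$$\mathcal D^2\phi=\big[s(1+s)-2(1+s)(2+s)\xi+(2+s)(3+s)\xi^2\big]\,y^2\phi''. \tag{13}$$

So $V$ is convex and $V''$ decreases, whence $\Sigma,F\ge0$. The bounds on $H$ follow from $\kappa y\le1$ and the tightness of $Y_s$. The bound on $Q$ follows from (13) and (10).

(a) By the formula for $\phi'''$, the bracket in $F(s)$ is at most $Cf_s(y)$, where

$$f_s(y)=s(1-s^2)\int_{y-1}^yx^{s-2}\,dx.$$

It equals $(1+o(1))f_s(y)$ when $\kappa y\to0$. The function $f_u$ is integrable on $(1,\infty)$, and $P\Rightarrow P_0$ implies $\omega\to0$ pointwise. This gives the first claim.

For a large constant $C'$, the integral of $f_s$ outside $\ell^{-C'}\le y-1\le\ell^{C'}$ is $O(\ell^{-3})$. Inside this range $\kappa y\to0$ and $\log(f_s/f_u)=O((u-s)\log\ell)$. This gives the other two claims.

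(b) Weight the law of $X$ under $\mathbb E_{P^\tau}$ by $d\gamma^sX^{1+s}$. The result converges vaguely to the law of $\widetilde X$, and by (10) its mass tends to 1. So it converges weakly, uniformly in $\tau$. Under this weighting $X(1+\gamma Y_s)\Rightarrow Y$.

The factors depending on $ty$ in $\phi''$ and $\mathcal D^2\phi$ are bounded Lipschitz functions of $\log(ty)$. This proves the first two formulas. The value $h_i(x)$ is the mean of the corresponding normalised factor at $s=u$ and $ty=xY$.

For the third formula, $b\int V(\gamma m)\,d(TP)$ is the mean of $d\gamma^s(1/M+\kappa\gamma Y_s)^{-s}$ at a member. With probability $\theta$ the member is a cue, and this quantity equals

$$(\beta/\kappa)^s\,d\gamma^sX^s\big(1-\beta+\beta X(1+\gamma Y_s)\big)^{-s}.$$

The last factor is bounded, since $X\ge e^{-d}$. At a non-cue, $M$ is within a factor $1+O(\theta)$ of its cue-free value. So the remaining terms contribute $O(\theta)$ to $\Sigma$, and the formula follows. □

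### B. The scaling limit

Given a scale $\ell$, let $\mu_P$ be the image of the measure $\frac\ell A\,u(1+u)\,y^{u-1}\omega(y)\,dy$ under $x=(\log y)/\ell$. It is a positive measure on $[0,L/\ell]$.

**Lemma 5.** *Assume (8), $P\Rightarrow P_0$ and $\ell\to\infty$. Suppose $F(u)=O(\ell^{-2})$, $\eta=O(1/\ell)$, and $W(u-z_0/\ell)=O(1/\ell)$ for some $z_0\ge0$.*

*(a) If $\ell=L$, then along a subsequence $\mu_P\Rightarrow g(x)\,dx$, where $g\ge0$ is bounded and, for some $\eta'\ge0$,*

$$g(x)=\Gamma_\infty\mathbf 1\{x<\rho\}+\mathcal Ng(x)-\eta'\int_x^1g. \tag{14}$$

*If $\eta=0$, then $\eta'=0$.*

*(b) If $\ell=o(L)$ and $\eta=0$, then $F(u)=o(\ell^{-2})$.*

*Proof.* The measures $e^{-z_0x}\mu_P$ have bounded mass. Pass to a subsequence on which $\ell^2F(u)/A^2\to\Delta$ and $\ell\eta/A\to\eta'$. We may also assume that

$$\mu_P,\qquad h_1(\kappa e^{\ell x})\,\mu_P,\qquad h_2(\kappa e^{\ell x})\,(\mu_P*\mu_P)$$

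converge vaguely to $\mu,\mu_1,\mu_2$. Their Laplace transforms, denoted by hats, then converge for $z>z_0$.

Take $s=u-z/\ell$. By Lemma 2, $w_\kappa(s)-1=Az/\ell+o(1/\ell)$. Multiply (12) by $\ell^2/A^2$ and apply Lemma 4 and (5). We obtain

$$\Delta=(z-\eta')\widehat\mu_1(z)+\tfrac12\widehat\mu_2(z)+\Gamma_\infty e^{-z\rho}, \tag{15}$$

where the last term is absent in case (b).

In case (a) all the measures are finite and compactly supported. Equation (15) says that, as distributions on $\mathbb R$,

$$\mu_1'=\Delta\delta_0+\eta'\mu_1-\tfrac12\mu_2-\Gamma_\infty\delta_\rho.$$

So $\mu_1$ has a bounded density $g$. Since $h_1\ge c$ on $[0,1]$, we have $\mu\le C\mu_1$. Thus neither $\mu$ nor $\mu*\mu$ has an atom at 1. Away from 1 the weights $h_i(\kappa^{1-x})$ converge locally uniformly to $\mathbf 1\{x<1\}$. Hence $\mu=\mu_1$, and $\mu_2$ has density $(g*g)\mathbf 1_{[0,1]}$. Integrating over $(x,\infty)$ gives (14).

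In case (b) the weights converge locally uniformly to 1, so $\Delta=z\widehat\mu+\frac12\widehat\mu^2$. Thus $\widehat\mu=\sqrt{z^2+k^2}-z$ with $k^2=2\Delta$. By (7), $\mu$ has density $kJ_1(kx)/x$ on the whole half-line. This changes sign unless $k=0$. Since $\mu\ge0$, we conclude that $\Delta=0$. □

### C. Proof of Proposition 1

By Lemma 1 we may increase $\alpha$ and assume $0<\Gamma_\infty<\Gamma_*(\rho)$. Let $g_1$ solve (6) for some $G>\Gamma_\infty$. If $g_1>0$ on $[0,x)$, then $\mathcal Ng_1>0$ on $[0,\min(2x,1))$. Starting from $x=\rho$, we find that $\mathcal Ng_1>0$ on $[0,1)$.

Put $t=\Gamma_\infty/G$ and $\bar g=tg_1+\epsilon$ on $[0,1)$. For small $\epsilon>0$,

$$\bar g-\Gamma_\infty\mathbf 1\{x<\rho\}-\mathcal N\bar g\ \ge\ (t-t^2)\mathcal Ng_1+\epsilon-C\epsilon(1-x)\ \ge\ \epsilon/2. \tag{16}$$

Divide $[0,1]$ into $k>4\|\bar g\|_\infty^2/\epsilon$ equal intervals $I_i$. With $\ell=L$, let

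$$\mathcal G(P)=\max_i\ \mu_P(I_i)\Big/\int_{I_i}\bar g.$$

The map

$$P\mapsto P_\kappa+\frac{TP-P_\kappa}{\max(1,\mathcal G(TP))}$$

is continuous from the compact convex set of message laws $P\succeq P_\kappa$ to itself. By the Schauder–Tychonoff theorem it has a fixed point $P$, which satisfies (8). Either $\eta=0$ and $\mathcal G(P)\le1$, or $\eta>0$ and $\mathcal G(P)=1$.

Suppose the second case occurs along a sequence $\kappa\to0$. Then $W(u)\asymp1/L$. As $\omega$ is nonnegative and Lipschitz, this forces $\omega\to0$, so $P\Rightarrow P_0$. At $s=u$, equation (12) gives $(1+\eta)F+\eta H=O(L^{-2})$. Hence $F(u)=O(L^{-2})$ and $\eta=O(1/L)$.

Lemma 5(a) now gives a solution $g$ of (14) with $\int_{I_i}g\le\int_{I_i}\bar g$ for all $i$, and with equality for some $i$. Summing over the pairs of intervals whose sum meets $[x,1]$, we get

$$\mathcal Ng(x)\le\frac12\int_{x-2/k}^{1+2/k}\bar g*\bar g\le\mathcal N\bar g(x)+\frac{2\|\bar g\|_\infty^2}{k}.$$

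By (14) and (16), $g<\bar g$ almost everywhere. This contradicts the equality on one interval.

So for small $\kappa$ the law $P$ is a fixed point of $T$ with $W(u)=O(1/L)$. By (9) its moment of order $1+u$ is bounded. Since $P^-\preceq P$, the proposition follows. □

### D. Above the threshold the beliefs are not tight

Note that tightness of the laws $P^\sharp$ is the same as uniform integrability of the laws $P$.

**Lemma 6.** *Let $P$ be uniformly integrable fixed points of $T$, with $P\Rightarrow P_\infty$. Suppose $w_\infty(s):=d\gamma^s\mathbb E_{P_\infty}X^{1+s}$, which may be infinite, exceeds 1 on $[0,s_1]$. Then $\pi(m):=P^\sharp((m,\infty))\le Cm^{-s_1}$.*

*Proof.* By monotone convergence and compactness, there are $x_*$ and $\epsilon\in(0,1)$ such that, for small $\kappa$,

$$d\,\mathbb E_P\big[Xe^{-sh};\,X\le x_*\big]\ge e^{2\epsilon}\quad(0\le s\le s_1),\qquad h:=\epsilon-\log(\gamma X). \tag{17}$$

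On $\{X\le x_*\}$ we have $|h|\le h_0$ for a constant $h_0$.

Let $e^dx_*^2\le m\le\epsilon/(3\kappa)$. At a member, let $X^{(j)}$ be $X$ with child $j$ removed. Consider the events $\{X^{(j)}\le x_*,\ \gamma M_jX^{(j)}>e^\epsilon m\}$. The lower bound on $m$ makes them disjoint. The upper bound, with $r_1(c)/r_0(c)\ge1-\theta$, shows that each implies $M>m$. The Mecke formula for Poisson processes gives

$$\pi(m)\ge d\,\mathbb E_P\big[X\,\pi(me^h);\,X\le x_*\big]. \tag{18}$$

Put $x_0=\log(e^dx_*^2)$. Choose a smooth $\psi$ that vanishes on $[x_0,x_0+h_0]$, has $0\le\psi''\le\epsilon/h_0^2$, and eventually has slope $s_1$. Take $x_1$ with $x_0+h_0\le x_1\le\log(\epsilon/(3\kappa))$ and $\pi(e^{x_1})>0$.

The function $\pi(e^x)e^{\psi(x)}$ is lower semicontinuous, and is nonincreasing on $[x_0,x_0+h_0]$. So its minimum over $[x_0,x_1]$, which is at most 1, is attained at some $x\ge x_0+h_0$. If $x\le x_1-h_0$, then $\pi(e^{x+h})\ge\pi(e^x)e^{-\psi'(x)h-\epsilon}$ for $|h|\le h_0$. This contradicts (17) and (18).

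Hence $\pi(e^{x_1})\le e^{-\psi(x_1-h_0)}\le Ce^{-s_1x_1}$. The other values of $m$ are covered by monotonicity and by $\pi(1/\kappa)=0$. □

**Lemma 7.** *If $\Gamma_\infty>\Gamma_*(\rho)$, the laws $P=P^-$ are not uniformly integrable along any sequence $\kappa\to0$.*

*Proof.* Suppose they are, and pass to a limit $P_\infty$. Then $P_\infty\succeq P_0$, so $w_\infty\ge w$.

If $P_\infty\ne P_0$, strict convexity in (3) gives $w_\infty(u)>1$. By Fatou's lemma, Lemma 6 then applies with some $s_1>u$. But a cue has $M\ge e^{-d}\beta/\kappa$, so $\theta\le C(\kappa/\beta)^{s_1}$. This contradicts $\theta\asymp(\kappa/\beta)^uL^{-2}$.

So $P_\infty=P_0$, and Lemma 6 applies with every $s_1<u$. Since $\omega(1+\gamma m)\le d\,\pi(m)$, dominated convergence gives $W(s)\to0$ for each fixed $s\in(0,u)$. Also $F(u)\to0$.

Along a subsequence, one of two cases holds. If $F(u)=O(L^{-2})$, put $\ell=L$. If $L^2F(u)\to\infty$, put $\ell=F(u)^{-1/2}$.

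It remains to bound $W$ near $u$. Fix $\epsilon\le\min(\epsilon_0,1/(2C_0))$, and let $s=u-z/\ell$ with $1\le z\le\epsilon\ell$. Treating $z\le\sqrt\ell$ and $z>\sqrt\ell$ separately shows that $\ell^{C_0z/\ell}\le2z$. So $F(s)\le Cz/\ell^2$ by Lemma 4(a). Convexity of $w$ and Lemma 2 give $w_\kappa(s)-1\ge Az/(2\ell)$.

Let $c_1$ be a small constant. If $W(s)=c_1z/\ell$, then (12) yields

$$F(s)\ge c\,(z/\ell)\,W-CW^2\ge c'z^2/\ell^2.$$

This is impossible once $z$ is at least some constant $z_0$. At $z=\epsilon\ell$ we have $W(s)<c_1z/\ell$, because $W(u-\epsilon)\to0$. By continuity in $z$, $W(u-z_0/\ell)\le c_1z_0/\ell$.

Lemma 5 now applies. In the second case, part (b) contradicts the choice of $\ell$. In the first case, part (a) gives a solution of (6) with $G=\Gamma_\infty>\Gamma_*(\rho)$, which is also impossible. □

### E. Proof of Proposition 2

Decrease $\alpha$ so that $\Gamma$ has a finite limit above $\Gamma_*(\rho)$, and apply Lemma 7. Uniform integrability passes downward in $\preceq$. So, for the original $\alpha$, neither $P^-$ nor $P^+$ is uniformly integrable along any sequence.

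Let $P$ be either of them. Pass to a subsequence on which $P\Rightarrow\widehat P$, the law $P^\sharp$ converges on $[0,\infty]$, and $\kappa M\Rightarrow\Pi$ under $P^\sharp$. It suffices to identify the law of $\Pi$. With probability tending to 1 the root is not a cue, and $r_1(0)/r_0(0)\to1$.

*The mass at infinity.* Background messages are tight, since they have mean 1. So a member's message diverges exactly when that of an extra child does. The limiting mass $r$ of $P^\sharp$ at infinity therefore solves $r=1-e^{-dr}$. It is positive, so it equals $\zeta$.

*This mass lies at scale $1/\kappa$.* Suppose instead that $\mathbb P(\Pi>0)<r<\zeta$ for some $r$. Let $m_\kappa$ be a $(1-r)$-quantile of $P^\sharp$. Then $m_\kappa\to\infty$ and $\kappa m_\kappa\to0$. A subsequential limit of $M/m_\kappa$ has mass at least $r$ on $[1,\infty]$ and mass $r'\le r$ at infinity.

By (2), two extra children at scale at least $m_\kappa$ make $M/m_\kappa$ diverge, so $r'>0$. One child with $M_j/m_\kappa\to\infty$ also suffices, so $r'\ge1-e^{-dr'}$. Together these give $r'\ge\zeta$, a contradiction. Hence $\mathbb P(\Pi>0)=\zeta$.

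*The finite messages.* The measure $m\widehat P(dm)$ is the finite part of the limit of $P^\sharp$, so $\widehat P$ has mean $1-\zeta$. By (2), $M\overset D=X$ under $\mathbb E_{\widehat P}$. Telescoping the product shows that, on laws of mean $1-\zeta$, this map contracts the Wasserstein-1 distance by the factor

$$e^{-d}\,b\gamma\,e^{b\gamma(1-\zeta)}=d(1-\zeta)<1.$$

So $\widehat P$ is determined by $b$ and $d$.

*The law of $\Pi$.* In the limit, a member has Poi$(d\zeta)$ children with divergent messages. The other children give an independent factor $\widehat X$ in (2), whose law is determined by $\widehat P$. With no divergent child, $\Pi=0$. With two or more, $\Pi=1$. With exactly one,

$$\Pi=\frac{\gamma\widehat X\Pi'}{1+\gamma\widehat X\Pi'},$$

where $\Pi'$ has the law of $\Pi$ given $\Pi>0$. Given $\Pi>0$, this last case has probability $d(1-\zeta)<1$. The equation for the conditional law is thus a contraction in total variation and has a unique solution. □

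## VI. Numerical Examples

The exponent can be bracketed by hand. Jensen's and Hölder's inequalities give $1\le\mathbb E_{P_0}X^{1+s}\le q_0^s$ for $s\in[0,1]$. Let $\lambda'=\lambda q_0$, which is the smaller root of $x=\lambda e^x$. Then

$$\frac{\log d}{\log(d/\lambda)}\le u\le\frac{\log d}{\log(d/\lambda')}. \tag{19}$$

Both rows of the table have $\lambda=0.1$.

| $b$ | $d$ | exponent $u$ | limiting recall above the threshold |
|---|---|---|---|
| 40 | 2 | between 0.231 and 0.241 | at least 0.47 |
| 1000 | 10 | between 0.500 and 0.513 | at least 0.999 |

Even at average degree 1000, the critical $\alpha$ scales roughly as $\sqrt\kappa$, against the almost linear scale of the large-degree bound. By (19), $u\to1$ as $d\to\infty$ with $\lambda$ fixed. So the combination $\alpha\beta^2/\kappa$ of [1] does reappear, but $1-u$ decays only as $1/\log d$.

## VII. Conclusions

At bounded degree a list of imperfect cues is worth $\alpha\beta^{1+u}v(\beta)$. BP becomes asymptotically optimal when this crosses $\Gamma_*(\rho)A^2\kappa^u/\log^2(1/\kappa)$, and below that point no local algorithm finds a positive fraction of the community. The lower bound concerns local algorithms only. Whether some other polynomial-time algorithm can succeed with fewer cues remains open.

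## References

[1] A. Kadavankandy, K. Avrachenkov, L. Cottatellucci, and R. Sundaresan, "Belief propagation for subgraph detection with imperfect side-information," in *IEEE ISIT*, 2017.

[2] A. Kadavankandy, K. Avrachenkov, L. Cottatellucci, and R. Sundaresan, "The power of side-information in subgraph detection," arXiv:1611.04847.

[3] A. Montanari, "Finding one community in a sparse graph," *J. Stat. Phys.*, vol. 161, 2015.

[4] B. Hajek, Y. Wu, and J. Xu, "Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time," *J. Appl. Probab.*, vol. 55, 2018.

[5] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," arXiv:2502.14407.

[6] H. Saad and A. Nosratinia, "Recovering a single community with side information," arXiv:1809.01738.

[7] V. Kanade, E. Mossel, and T. Schramm, "Global and local information in clustering labeled block models," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

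[8] P. Zhang, C. Moore, and L. Zdeborová, "Phase transitions in semisupervised clustering of sparse networks," *Phys. Rev. E*, vol. 90, 2014.

[9] B. Derrida and M. Retaux, "The depinning transition in presence of disorder: a toy model," *J. Stat. Phys.*, vol. 156, 2014.

[10] X. Chen, V. Dagard, B. Derrida, and Z. Shi, "The critical behaviors and the scaling functions of a coalescence equation," *J. Phys. A*, vol. 53, 2020.

[11] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[12] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[13] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 2. Cambridge University Press, 2024, ch. 3.

[14] E. Mossel and J. Xu, "Local algorithms for block models with side information," in *ITCS*, 2016.
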